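# A Short Proof of the Convergence Rate of Multivariate Dyadic Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Liu and Chen's theorem that multivariate dyadic regression trees (MDRTs) estimate sparse $(\alpha,C)$-smooth functions at a nearly minimax rate. The proof never counts trees. The sparsity term of the penalty already pays for a full uniform grid on the selected variables, so the estimator lies in one of very few linear spaces. A rounding argument and one exponential moment then control the risk. No prefix code, VC dimension, localization or imported oracle inequality is used. The regularization parameter is explicit and depends on neither the smoothness nor the sparsity.

## 1 Introduction

When several responses are predicted from the same long list of covariates, often only a few covariates matter. Let $(\mathbf x^1,\mathbf y^1),\dots,(\mathbf x^n,\mathbf y^n)$ be independent copies of a pair $(\mathbf x,\mathbf y)\in[0,1]^d\times\mathbb R^p$ with

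$$\mathbf y=f(\mathbf x)+\boldsymbol\epsilon,\qquad \mathbf E(\boldsymbol\epsilon\mid\mathbf x)=0,\qquad f=(f_1,\dots,f_p).\tag{1}$$

If every $f_j$ has smoothness $\alpha$ and depends on the same $r$ known coordinates, the minimax rate is $p\,n^{-2\alpha/(2\alpha+r)}$ [5]. The main theorem of Liu and Chen [7] states that their MDRT estimator attains this rate, up to a power of $\log n+\log d$, without being told the coordinates.

Earlier arguments for bounds of this kind fall into three groups: (i) fixed-design arguments, (ii) random-design arguments for trees, and (iii) general tools for the square loss. In the first group, Donoho [4] and Chatterjee and Goswami [3] treat a tree estimator as least squares over a union of subspaces. We share this viewpoint, but their bounds concern the error at the design points.

The proof in [7] belongs to the second group, and it is the only earlier proof of this theorem that we know. It combines the tree code of Scott and Nowak [9] with an adaptation of Theorem 12.1 of [5]. That theorem rests in turn on a uniform relative deviation inequality and on covering bounds for VC classes. More recently, Xu, Ghosh and Tan [11] obtained random-design oracle inequalities from empirically localized Rademacher complexities. Their trees have constant leaves and cover smoothness at most one.

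In the third group, Mourtada, Vaškevičius and Zhivotovskiy [8] give a leave-one-out analysis of truncated least squares in one fixed linear space. The work closest to ours in method is that of Liang, Rakhlin and Sridharan [6]. From it we take the idea of keeping a negative quadratic "offset" during symmetrization, along with the exponential-moment bound for a finite class. The ghost sample goes back to [10]. Our rounding step is the usual passage to a basic solution in linear programming, in the style of Beck and Fiala [2]. Covering bounds of the size it gives are also known through pseudo-dimension [1].

This note makes two simplifications. (i) We replace each tree by a uniform grid that refines it. So few grids can occur that an unweighted count of them suffices. (ii) We prove the oracle inequality directly, by symmetrizing one function and rounding its arguments. This avoids both the VC theory of [5] and the contraction steps of [6]. Beyond linear algebra, the proof uses only Taylor's formula, Jensen's inequality and $\cosh t\le e^{t^2/2}$.

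Section 2 recalls the estimator. Section 3 states the theorem and gives the whole proof. Section 4 shows that two conventions on which [7] relies cannot be dropped. Section 5 concludes.

## 2 Multivariate Dyadic Regression Trees

A dyadic tree $T$ is obtained from $[0,1]^d$ by repeatedly halving a cell along one coordinate, with the cut assigned to the lower half. Its leaves form a partition $\pi(T)$. Every node carries a set of *active* variables. A child inherits the active variables of its parent and may have more, and a variable used for a split is active in both children. Let $A_T$ be the union of the active sets, let $r_T=|A_T|$, and let $1/N_T$ be the shortest side of any leaf.

Fix an integer $M$ and a power of two $N$. A *candidate* $g$ consists of such a tree with $N_T\le N$, a degree $m\le M$, and, on each leaf, $p$ polynomials of total degree at most $m$ in that leaf's active variables. We also write $g$ for the resulting function. Put

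$$D(g)=(r_T+1)^m(N_T+1)^{r_T},\qquad \mathrm{pen}(g)=\lambda\,\frac pn\Big(D(g)\log n+|\pi(T)|\log d\Big).\tag{2}$$

This is the penalty of [7]. The estimator is any measurable choice of

$$\widehat f\in\operatorname*{arg\,min}_g\ \{L_n(g)+\mathrm{pen}(g)\},\qquad L_n(g)=\frac1n\sum_{i=1}^n\|\mathbf y^i-g(\mathbf x^i)\|_2^2 .\tag{3}$$

A minimizer exists because (3) compares finitely many linear least squares problems.

## 3 Statistical Properties

Let $\nu$ be the law of $\mathbf x$. Write $\|g\|_\nu^2=\int\|g(\mathbf x)\|_2^2\,d\nu(\mathbf x)$, and define the risk of an estimator $g$ by $R(g,f)=\mathbf E\|g-f\|_\nu^2$.

**Definition 1** *Write $\alpha=q+\beta$ with $q$ a nonnegative integer and $0<\beta\le1$. A $q$ times differentiable function is $(\alpha,C)$-smooth if each of its partial derivatives $\varphi$ of order $q$ satisfies $|\varphi(\mathbf x)-\varphi(\mathbf x')|\le C\|\mathbf x-\mathbf x'\|_2^\beta$.*

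We use the three assumptions of [7].

**Assumption 1** *Each $f_j$ is $(\alpha,C)$-smooth and depends only on $\mathbf x_S$, where $S$ is a common nonempty set of $r$ coordinates.* (For constant $f$, any singleton serves as $S$.)

**Assumption 2** *For some $\gamma\ge1$, we have $\max_j\sup|f_j|\le\gamma$ and $\|\mathbf y\|_\infty\le\gamma$ almost surely.*

**Assumption 3** *The sparsity $r$ is bounded, and $\log d=O(n^\xi)$ for some $\xi\in(0,1)$.*

As in the proof in [7], the fitted function is truncated at level $\gamma$. We write $[t]=\max(-\gamma,\min(t,\gamma))$ and apply this to vectors coordinatewise.

**Theorem 1** *Let Assumptions 1 to 3 hold and fix $\lambda\ge300\gamma^2$. For every design law $\nu$ and all $n\ge3$, $M\ge q$ and $N\ge n^{1/(2\alpha+r)}$,*

$$R([\widehat f\,],f)\le c\,p\left(\frac{\log n+\log d}{n}\right)^{2\alpha/(2\alpha+r)}.\tag{4}$$

*The constant $c$ depends only on $\alpha,C,\gamma,\lambda$ and the constants in Assumption 3.*

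**Remark 1** In [7] the risk is integrated against Lebesgue measure $\mu$, while the oracle inequality quoted there from [5] integrates against the design law. The two measures are thus tacitly identified, which is the case $\nu=\mu$ of Theorem 1. More generally, if $\nu\ge b\mu$ for some $b>0$, then (4) holds for the Lebesgue risk with constant $c/b$.

**Remark 2** In [7], $\lambda$ may depend on $\alpha$ and $r$. Here it does not, and $c$ does not depend on $M$ or $N$. Thus $\lambda=300\gamma^2$ and $M,N\ge n$ work for every smoothness and sparsity, as soon as $n\ge\max(3,q)$.

**Proof of Theorem 1**: Dividing $\mathbf y$, $f$ and $C$ by $\gamma$, and $\lambda$ by $\gamma^2$, we may assume $\gamma=1$ and $\lambda\ge300$. The first lemma removes the trees from the problem.

**Lemma 1** *There is a nonrandom family $\mathcal V$ of finite-dimensional linear spaces of real functions, with $|\mathcal V|\le(4d+4)^{\log_2n}$, such that almost surely $\widehat f_1,\dots,\widehat f_p$ lie in some $V\in\mathcal V$ with $\dim V\le D(\widehat f)$.*

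**Proof**: Cut each axis in a set $A$ into $K$ equal intervals, assigning cuts to the lower interval. Let $V(A,K,m)$ consist of the functions that are polynomials of degree at most $m$ in $\mathbf x_A$ on each of the resulting $K^{|A|}$ boxes. A monomial of degree at most $m$ is a product of $m$ factors from $\{1\}\cup\{x_k:k\in A\}$, so

$$\dim V(A,K,m)\le(|A|+1)^mK^{|A|}.$$

A tree splits only variables in $A_T$, so the grid with $A=A_T$ and $K=N_T$ refines $\pi(T)$. Hence the components of any candidate $g$ lie in $V(A_T,N_T,m)$, which has dimension at most $D(g)$.

Compare $\widehat f$ in (3) with the zero candidate, which has one leaf, $D=1$ and $L_n\le p$. This gives $D(\widehat f)\le1+n/(\lambda\log n)\le n$. If the selected tree has $r_T\ge1$, it follows that $2^{r_T}\le n$, $N_T\le n$ and $m<n$. If $r_T=0$, its space is $V(\emptyset,1,0)$.

We may therefore take all $V(A,K,m)$ with $|A|\le\log_2n$, $1\le K\le n$ and $0\le m<n$. There are at most $(d+1)^{\log_2n}\,n^2=(4d+4)^{\log_2n}$ of them. □

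The second lemma discretizes a truncated linear space. It needs no bound on the coefficients.

**Lemma 2** *Every $k$-dimensional subspace $W\subset\mathbb R^{2n}$ has a subset $W_0$ of size at most $n^{4k}$ with the following property: for each $w\in W$, some $w^0\in W_0$ satisfies $\|[w]-[w^0]\|_\infty\le1/n$.*

**Proof**: Let $\Gamma$ be the set of the $2n+1$ multiples of $1/n$ in $[-1,1]$. Call a coordinate of $w$ *pinned* if its value lies in $\Gamma$. If some nonzero $e\in W$ vanishes on all pinned coordinates, move $w$ to the nearest point of the line $w+\mathbb Re$ at which another coordinate is pinned. Such a point exists because $e\neq0$. Repeat until there is no such $e$, which takes at most $2n$ steps.

No coordinate ever crosses a point of $\Gamma$, so each truncated coordinate moves by at most $1/n$ in total. At the end, the pinned coordinates determine an element of $W$ uniquely, and hence so do some $k$ of them. The final point is thus specified by $k$ pairs, each consisting of an index and a value in $\Gamma$. This leaves at most $(2n(2n+1))^k\le n^{4k}$ possible final points, since $n\ge3$. □

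The third lemma contains all the probability in the proof.

**Lemma 3** *For every nonrandom candidate $g$,*

$$R([\widehat f\,],f)\le3\|g-f\|_\nu^2+3\,\mathrm{pen}(g)+\frac pn\big(40+200\log|\mathcal V|\big).\tag{5}$$

**Proof**: Fix $j$. For a real function $v$, define three functions of $z=(\mathbf x,\mathbf y)$:

$$h_v=[v(\mathbf x)]-f_j(\mathbf x),\qquad \ell_v=(y_j-[v(\mathbf x)])^2-(y_j-f_j(\mathbf x))^2,\qquad u_v=3\ell_v-h_v^2 .$$

By (1), $\mathbf E\ell_v=\mathbf Eh_v^2$. Also $|h_v|\le2$ and $|\ell_v|\le4|h_v|$, so $|u_v|\le14|h_v|$ and $u_v^2\le200h_v^2$.

Let $z_1,\dots,z_n$ be the data and let $z_1',\dots,z_n'$ be an independent copy. For $\sigma\in\{-1,1\}^n$ put

$$\Phi_\sigma(v)=\sum_{i=1}^n\Big\{\sigma_i\big(u_v(z_i')-u_v(z_i)\big)-h_v(z_i')^2-h_v(z_i)^2\Big\},$$

$$Z_\sigma=\max_{V\in\mathcal V}\ \sup_{v\in V}\ \big\{\Phi_\sigma(v)-800\,(\dim V)\log n\big\}.$$

The supremum is measurable because $\Phi_\sigma$ is continuous on each $V$. Exchanging $z_i$ and $z_i'$ has the same effect as flipping $\sigma_i$. Hence $\mathbf EZ_\sigma$ is the same for all $\sigma$.

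Now hold both samples fixed and draw $\sigma$ uniformly. Since $\cosh(a-b)\le e^{(a-b)^2/2}\le e^{a^2+b^2}$, every $v$ satisfies

$$\mathbf E_\sigma e^{\Phi_\sigma(v)/200}\le\prod_{i=1}^n\exp\left(\frac{u_v(z_i')^2+u_v(z_i)^2}{200^2}-\frac{h_v(z_i')^2+h_v(z_i)^2}{200}\right)\le1.\tag{6}$$

Each of the $2n$ observations contributes either $3\ell_v-2h_v^2$ or $-3\ell_v$ to $\Phi_\sigma(v)$. Both are $20$-Lipschitz functions of $[v(\mathbf x)]\in[-1,1]$. Apply Lemma 2 to the space of value vectors of $V$ at the $2n$ design points. This gives a set of at most $n^{4\dim V}$ functions in $V$, not depending on $\sigma$, on which the maximum of $\Phi_\sigma$ is within $2n\cdot20/n=40$ of its supremum over $V$. Bounding the maximum of the exponentials by their sum and using (6),

$$\mathbf E_\sigma e^{(Z_\sigma-40)/200}\le\sum_{V\in\mathcal V}n^{4\dim V}\,n^{-4\dim V}=|\mathcal V|.$$

Apply Jensen's inequality and average over the samples. For $\mathbf 1=(1,\dots,1)$ we obtain

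$$\mathbf EZ_{\mathbf 1}\le B:=40+200\log|\mathcal V|.$$

By Lemma 1, $\Phi_{\mathbf 1}(\widehat f_j)\le Z_{\mathbf 1}+800D(\widehat f)\log n$. On the other hand,

$$\Phi_{\mathbf 1}(v)=\sum_{i=1}^n\big(3\ell_v-2h_v^2\big)(z_i')-3\sum_{i=1}^n\ell_v(z_i).$$

For $v=\widehat f_j$, the first sum has conditional mean $n\|[\widehat f_j]-f_j\|_\nu^2$ given the data. Take expectations, sum over $j$ and divide by $n$:

$$R([\widehat f\,],f)\le\mathbf E\Big\{3L_n([\widehat f\,])-3L_n(f)+800\,\frac pn\,D(\widehat f)\log n\Big\}+\frac{pB}n .$$

Truncation cannot increase $L_n$, and $800\le3\lambda$. The expression in braces is therefore at most $3\{L_n(\widehat f)+\mathrm{pen}(\widehat f)-L_n(f)\}$. By (3), this is at most $3\{L_n(g)+\mathrm{pen}(g)-L_n(f)\}$, whose expectation is $3\|g-f\|_\nu^2+3\,\mathrm{pen}(g)$. □

It remains to choose $g$. Let $\delta=(\log n+\log d)/n$. The risk never exceeds $4p$, so we may assume $\delta\le1$. Let $K$ be the power of two with

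$$K\le\delta^{-1/(2\alpha+r)}<2K.$$

Then $K\le N$, because $\delta\ge1/n$. Take a tree that cuts each axis in $S$ into $K$ equal parts, with active set $S$ at every node. On each of its $K^r$ leaves, let $g_j$ be the Taylor polynomial of $f_j$ of degree $q$ at the center $\mathbf a$ of the leaf. This polynomial involves only $\mathbf x_S$.

For $\mathbf x$ in that leaf, let $\mathbf w$ equal $\mathbf x-\mathbf a$ on $S$ and zero elsewhere, and put $\psi(t)=f_j(\mathbf a+t\mathbf w)$. Taylor's formula and Definition 1 give

$$|f_j(\mathbf x)-g_j(\mathbf x)|\le\sup_{0\le t\le1}|\psi^{(q)}(t)-\psi^{(q)}(0)|\le C\|\mathbf w\|_1^q\,\|\mathbf w\|_2^\beta\le C(r/K)^\alpha .$$

By (2), $\mathrm{pen}(g)\le\lambda p\,(r+1)^q(2K)^r\delta$. By Lemma 1 and $\log(4d+4)\le2n\delta$, we have $B/n\le620\,\delta\log n$. So (5) yields

$$\frac1p\,R([\widehat f\,],f)\le3C^2(r/K)^{2\alpha}+3\lambda(r+1)^q(2K)^r\delta+620\,\delta\log n .$$

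The first two terms are $O(\delta^{2\alpha/(2\alpha+r)})$ by the choice of $K$. So is the third: Assumption 3 gives $\delta=O(n^{\xi-1})$, and hence $\delta^{r/(2\alpha+r)}\log n$ is bounded. This proves Theorem 1. □

**Remark 3** The tree code used in [7] records the splits but not the active sets. For example, it gives the same codeword to all $\binom ds$ one-leaf trees with $s$ active variables. Lemma 1 accounts for this choice of variables, at the cost of the term $\delta\log n$ that Assumption 3 absorbs.

**Remark 4** Lemmas 1 and 3 remain valid, with the same proofs, if $|\pi(T)|\log d$ is deleted from (2). Choosing $K$ with $(\log n)/n$ in place of $\delta$ then bounds the risk of the modified estimator by
$$c\,p\left\{\Big(\frac{\log n}{n}\Big)^{2\alpha/(2\alpha+r)}+\frac{\log n\,\log(d+1)}{n}\right\}.$$
This improves on (4) by a power of $n$ when $\log d$ is of order $n^\xi$.

**Remark 5** Instead of truncating, one may restrict (3) to candidates bounded by $\gamma$, and the same proof applies. With $\gamma=1$ and $\varepsilon=C(r/K)^\alpha$, use $g/(1+\varepsilon)$ in place of $g$. Its components are bounded by $1$ and lie within $2\varepsilon$ of those of $f$.

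## 4 Design and Truncation

This section is not needed for the proof. It shows that neither the design condition of Remark 1 nor the truncation can simply be omitted from the statement.

**Design**: Suppose $\nu$ is supported on $\{x_1\le1/2\}$. The zero function and a small smooth bump in $x_1$ supported on $(1/2,1)$ then generate identically distributed data. No estimator has Lebesgue risk tending to zero for both.

**Truncation**: A line through two nearby points can be very steep. This is a familiar defect of untruncated least squares (see [5, Chapter 10]), and the penalty does not remove it.

**Proposition 1** *Let $d=p=1$ and $f=0$, and let $x$ and $y$ be independent and uniform on $[0,1]$ and $[-1,1]$ respectively. Fix $\lambda>0$. For all large $n$, all $M\ge1$ and all $N\ge4$, every solution of (3) has $R(\widehat f,f)=\infty$.*

**Proof**: Since $\log d=0$, the estimator minimizes $nL_n(g)+\lambda D(g)\log n$. The function $\phi(x)=|x-1/4|$ is a candidate with $D=10$. Assign the first $n-2$ observations cyclically to the four sites $a=1/20,\,2/20,\,3/20,\,7/20$. Consider the event that each of them lies within $\eta$ of its point $(a,\phi(a))$. This event has positive probability, and for small $\eta=\eta(n)$ it implies $nL_n(\phi)\le9$, whatever the last two observations are. On this event, once $\lambda\log n>9$,

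$$D(\widehat f)\le10,\qquad nL_n(\widehat f)\le9+10\lambda\log n.$$

A candidate with $D\le10$ and $m=0$ is constant on $[0,1/8]$. A candidate with $D\le10$ and no split has degree at most two. Neither kind can match $\phi$ at all four sites. Least squares residuals are continuous at designs of full rank, so for small $\eta$ both kinds satisfy $nL_n\ge c_0\lfloor(n-2)/4\rfloor$ with an absolute constant $c_0>0$. For large $n$, therefore, $\widehat f$ splits the root and has $m\ge1$.

Now let $x^{n-1}$ and $x^n$ fall in $I=(1-1/N,1]$, with $|y^n-y^{n-1}|\ge1$. The leaf containing $I$ holds only these two observations, so $\widehat f$ interpolates them. Hence $\sup_I|\widehat f'|\ge|x^n-x^{n-1}|^{-1}$. Equivalence of norms on polynomials of degree at most $M$ gives

$$\int_I\widehat f^{\,2}\ge c_{M,N}\,|x^n-x^{n-1}|^{-2}$$

with $c_{M,N}>0$. The right side is not integrable over $I\times I$. □

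## 5 Conclusions

The MDRT rate follows from three elementary facts. The penalty pays for a uniform grid on the active variables. A truncated $k$-dimensional space can be rounded to $n^{4k}$ points on a double sample. The offset process at each such point has exponential moment at most one. The argument holds for any design law, gives an explicit regularization parameter, and shows that the sparsity term of the penalty is sufficient by itself.
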